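# Attainable accuracy in minimizing boundedly perturbed convex quadratic functions and polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $f$ be a polynomial of degree at most $d$ which is convex on a known convex body $D\subset\mathbb R^n$. Suppose that only values of $\tilde f=f+p$ on $D$ are available, where $p$ is an arbitrary function with $|p|\le s$. We give a randomized method that minimizes $f$ up to the error $(2d^{3/2}\sqrt n+3)s$ from a number of values polynomial in $n$, $d$ and $\max_D|f|/s$. For general convex functions the attainable error is known to be of order $ns$, up to logarithms. Both exponents in our bound are optimal for polynomially many evaluations, in the worst case over $D$. For strictly convex quadratic functions the attainable error has exact order $\sqrt n\,s$, and for $2\le d\le n^{1/6}$ it has order $d^{3/2}\sqrt n\,s$ up to a factor $(\log n)^{5/2}$. The upper bound rests on extrapolation in the size of a random sample, and the lower bound on the polynomials arising from the quantum algorithm for element distinctness. Without convexity, we obtain a point satisfying the Kuhn-Tucker condition with an error of the same order. Only function evaluations are counted.

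**Keywords:** Convex polynomial; Quadratic function; Bounded perturbation; Derivative-free optimization; Kuhn-Tucker condition; Element distinctness

**AMS Subject Classification:** 41A17, 68Q25, 90C20, 90C25, 90C31, 90C56

## 1. Introduction

Let $D\subset\mathbb R^n$ be a convex body, i.e., a compact convex set with interior points, and let $f$ be a polynomial of degree at most $d$, where $d\ge2$. We consider the program

$$(P)\qquad \text{minimize } f(x)\quad\text{subject to } x\in D$$

when only the perturbed function $\tilde f=f+p$ can be observed. We assume that

$$\sup_{x\in D}|p(x)|\le s,\qquad \max_{x\in D}|f(x)|\le Hs \tag{1.1}$$

for given $s>0$ and $H\ge1$. No regularity of $p$ is required.

Phu and Pho [13] studied the case $f(x)=x^TAx+b^Tx$ with $A$ positive definite. They proved that a point minimizing $\tilde f$ on a certain ellipsoid around it is a global minimizer of $\tilde f$, and that it lies within the distance $\sqrt{2s/\lambda_{\min}}$ of the solution $x^*$ of $(P)$. Here $\lambda_{\min}$ is the smallest eigenvalue of $A$. They also obtained rough versions of the subgradient inequality and of the Kuhn-Tucker Theorem, to explain why convex programming works despite errors in the objective.

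These results do not depend on the dimension, but they involve $A$ and $b$, or the infimum of $\tilde f$ over a whole ellipsoid. An observer of finitely many values has neither. We ask which accuracy such an observer can reach.

A *method* knows $D,d,s,H$, evaluates $\tilde f$ at adaptively chosen points of $D$, and returns some $\hat x\in D$. It may use random choices. Its *error* is $f(\hat x)-\min_Df$, which differs from $\tilde f(\hat x)-\inf_D\tilde f$ by at most $2s$. We count evaluations of $\tilde f$ and do not charge for computations involving the known set $D$.

For general convex functions, Belloni, Liang, Narayanan and Rakhlin [4] reach the error $O(ns)$ with polynomially many evaluations. Following Singer and Vondrák [16], Risteski and Li [14] proved that the factor $n$ is necessary up to logarithms. For linear functions, regression on an optimal design gives $O(\sqrt n\,s)$, see Lattimore, Szepesvári and Weisz [9]. Applied to all monomials, their argument gives the factor $\binom{n+d}{d}^{1/2}$, which is already of order $n$ for $d=2$. Better estimates are known in terms of Lipschitz or smoothness constants when $D$ is round or evaluations outside $D$ are allowed [10], [14]. We know of no earlier bound below $O(ns)$ for convex polynomials on arbitrary convex bodies.

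In Section 2 we construct a *rough gradient* from values of $\tilde f$ alone. Theorem 2.2 bounds its error, in a natural norm, by $\frac{\pi}{\sqrt3}d^{3/2}s$. Differentiation along segments would give the factor $d^2$ of Markov's inequality instead.

Section 3 contains the methods. If $f$ is convex on $D$, Theorem 3.1 gives

$$f(\hat x)-\min_Df\le(2d^{3/2}\sqrt n+3)\,s \tag{1.2}$$

with probability at least $2/3$, from a number of evaluations polynomial in $n,d,H$. This improves on $O(ns)$ whenever $d=o(n^{1/3})$. For fixed $d$, a deterministic method reaches (1.2) with a number of evaluations polynomial in $n$ and $\log 2H$. Theorem 3.2 finds an approximate Kuhn-Tucker point without assuming convexity. Corollary 3.3 treats convex functions which polynomials approximate at a geometric rate.

Section 4 returns to the functions of [13]. Theorem 4.2 and Corollary 4.3 show that, for polynomially many evaluations and the worst $D$, the attainable error has exact order $\sqrt n\,s$. The attainable distance to $x^*$ has exact order $n^{1/4}\sqrt{2s/\lambda_{\min}}$.

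In Section 5 we prove that the exponent $3/2$ cannot be lowered. By Theorem 5.3, if $2\le d\le n^{1/6}$ and $N\ge n$, there is a convex body on which every method with $N$ evaluations has, for some instance with $H=n^2$, an error of at least

$$\Big(c\,\frac{d^{3/2}\sqrt n}{(\log N)^{5/2}}-1\Big)s \tag{1.3}$$

with probability at least $1/2$. We do not determine the exact logarithmic factor, nor the attainable error for $d>n^{1/6}$.

Throughout, $\|\cdot\|$ is the Euclidean norm, which for matrices means the Frobenius norm. Logarithms are natural, and $c,C,C_0,C_1$ are positive absolute constants. *Markov's inequality* says that a polynomial $\varphi$ of degree at most $d$ satisfies $\max_{[0,1]}|\varphi'|\le2d^2\max_{[0,1]}|\varphi|$.

## 2. Rough gradients

In this section $f$ need not be convex. A *design* is a finitely supported probability measure $\mu$ on $D$ whose covariance matrix $\Sigma_\mu$ is nonsingular. We denote its mean by $x_\mu$ and put

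$$\|y\|_\mu:=(y^T\Sigma_\mu^{-1}y)^{1/2}.$$

We shall correlate $\tilde f$ with a random displacement, as in [6]. The displacement comes from an average of $j$ samples of $\mu$, so it never leaves $D$. Its bias is a polynomial in $1/j$, which we remove by extrapolation.

Such extrapolation is the idea of the generalized jackknife [15]. Polynomiality in $1/j$ and the scale $j\approx d^3$ appear in Zhandry's work on small-range distributions [19], which is related to the collision bound [1]. Well-conditioned integer nodes were used for another purpose in [11]. We need the following explicit version.

**Proposition 2.1** *There are positive integers $j_1,\dots,j_d\le\frac43d^3$ and reals $c_1,\dots,c_d$ such that*

$$\varphi(0)=\sum_{i=1}^dc_i\,\varphi(1/j_i) \tag{2.1}$$

*for every polynomial $\varphi$ of degree less than $d$, and*

$$\sum_{i=1}^d|c_i|\sqrt{j_i}\le\frac{\pi}{\sqrt3}\,d^{3/2}. \tag{2.2}$$

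*Proof* Put $a_i=2i-1$, $j_d=1$ and $j_i=\lceil j_{i+1}a_{i+1}^2/a_i^2\rceil$ for $i<d$. Then

$$j_{i+1}a_{i+1}^2\le j_ia_i^2\le j_{i+1}a_{i+1}^2+a_i^2. \tag{2.3}$$

Hence $j_1>\dots>j_d$ and $j_ia_i^2\le\sum_{l\le d}a_l^2\le\frac43d^3$. Lagrange interpolation gives (2.1) with

$$c_i=\prod_{l\le d,\ l\ne i}(1-j_l/j_i)^{-1}.$$

By (2.3), $j_l/j_i\ge a_i^2/a_l^2>1$ for $l<i$, and $j_l/j_i\le a_i^2/a_l^2<1$ for $l>i$. Therefore

$$\frac1{|c_i|}\ge\prod_{l\le d,\ l\ne i}\Big|1-\frac{a_i^2}{a_l^2}\Big|\ge\prod_{l\ge1,\ l\ne i}\Big|1-\frac{a_i^2}{a_l^2}\Big|=\frac{\pi a_i}4 .$$

The last equality follows by differentiating $\cos(\pi y/2)=\prod_{l\ge1}(1-y^2/a_l^2)$ at $y=a_i$. Thus $|c_i|\sqrt{j_i}\le 8d^{3/2}/(\pi\sqrt3\,a_i^2)$, and $\sum_{i\ge1} a_i^{-2}=\pi^2/8$ yields (2.2). $\square$

Let $Z_1,Z_2,\dots$ be independent with law $\mu$, and put $W_j=\frac1j\sum_{l\le j}(Z_l-x_\mu)$. The *rough gradient* belonging to $\mu$ is

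$$g_\mu:=\Sigma_\mu^{-1}\sum_{i=1}^dc_i\,j_i\,\mathbb E\big[\tilde f(x_\mu+W_{j_i})\,W_{j_i}\big]. \tag{2.4}$$

The expectations are finite sums, so $p$ need not be measurable.

**Theorem 2.2** *For every design $\mu$ and every $y\in\mathbb R^n$,*

$$\big|(g_\mu-\nabla f(x_\mu))^Ty\big|\le\frac{\pi}{\sqrt3}\,d^{3/2}s\,\|y\|_\mu .$$

*Proof* Write $f(x_\mu+y)=\sum_{k=0}^dB_k(y,\dots,y)$ with symmetric $k$-linear forms $B_k$, and put $Y_l=Z_l-x_\mu$. Then

$$j\,\mathbb E\big[B_k(W_j,\dots,W_j)W_j\big]=j^{-k}\sum_{l_0,\dots,l_k\le j}\mathbb E\big[B_k(Y_{l_1},\dots,Y_{l_k})Y_{l_0}\big]. \tag{2.5}$$

A summand depends only on the partition of $\{0,\dots,k\}$ given by equality of indices. It vanishes if this partition has a block with one element. A partition with $b$ blocks occurs $j(j-1)\cdots(j-b+1)$ times.

Consequently, (2.5) equals $0$ for $k=0$ and $\Sigma_\mu\nabla f(x_\mu)$ for $k=1$. For $k\ge2$, only partitions with $1\le b\le\lfloor(k+1)/2\rfloor\le k-1$ contribute, so (2.5) is a linear combination of $j^{-1},\dots,j^{-(k-1)}$.

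Hence $j\,\mathbb E[f(x_\mu+W_j)W_j]$ is a polynomial in $1/j$ of degree less than $d$, with constant term $\Sigma_\mu\nabla f(x_\mu)$. By (2.1), the contribution of $f$ to (2.4) is exactly $\nabla f(x_\mu)$.

Since $W_j$ has covariance $\Sigma_\mu/j$, we have $\mathbb E|W_j^T\Sigma_\mu^{-1}y|\le j^{-1/2}\|y\|_\mu$. The contribution of $p$ to $g_\mu^Ty$ is therefore at most $s\|y\|_\mu\sum_i|c_i|\sqrt{j_i}$ in absolute value. Now apply (2.2). $\square$

From now on, let $\eta:=2d^{3/2}s$.

**Corollary 2.3** *Let $\mu$ be a design and $0<\delta<1$. From $d\lceil120\,n(H+1)^2/\delta\rceil$ evaluations one can compute a vector $g$ which, with probability at least $1-\delta$, satisfies*

$$\big|(g-\nabla f(x_\mu))^Ty\big|\le\eta\,\|y\|_\mu\quad\text{for all }y\in\mathbb R^n. \tag{2.6}$$

*If $\mu$ has $k$ atoms, such a vector can be computed deterministically from at most $d\,k^{4d^3/3}$ evaluations.*

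*Proof* For the second assertion, compute (2.4) exactly. For the first, replace each expectation by the mean of $T=\lceil120\,n(H+1)^2/\delta\rceil$ samples, all independent. Since $|\tilde f|\le(H+1)s$ and $\mathbb E\|W_j\|_\mu^2=n/j$,

$$\mathbb E\big\|\Sigma_\mu^{1/2}(g-g_\mu)\big\|^2\le\frac{n(H+1)^2s^2}{T}\sum_ic_i^2j_i\le\frac{\delta\,d^3s^2}{36}.$$

With probability at least $1-\delta$, the norm on the left is thus at most $d^{3/2}s/6$. As $\pi/\sqrt3+1/6<2$, Theorem 2.2 gives (2.6). $\square$

## 3. Approximate optimal solutions and the Kuhn-Tucker condition

To use (2.6) we need designs for which $\|z-x_\mu\|_\mu$ is small at every candidate solution $z$. John's theorem [7] provides them in the following form. For every convex body $S\subset\mathbb R^n$ there is a design $\mu$ on $S$, with at most $n(n+3)/2$ atoms, such that the ellipsoid of least volume containing $S$ is

$$E(S)=\{z\mid\|z-x_\mu\|_\mu\le\sqrt n\}. \tag{3.1}$$

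We combine this with the ellipsoid method [12].

**Theorem 3.1** *Let $f$ be a polynomial of degree at most $d$ which is convex on $D$, and assume (1.1).*

(a) *A randomized method with $O(d\,n^5H^2\log^22H)$ evaluations returns a point satisfying (1.2) with probability at least $2/3$.*

(b) *For fixed $d$, a deterministic method returns such a point after a number of evaluations polynomial in $n$ and $\log2H$.*

*Proof* Let $L=\lfloor2n(n+1)\log2H\rfloor+1$ and $S_0=D$. For $k=0,\dots,L-1$, take the design (3.1) on $S_k$ and call its mean $x_k$. Compute $g_k$ by Corollary 2.3, with $\delta=1/(3L)$ in case (a), and put

$$S_{k+1}=\{z\in S_k\mid g_k^T(z-x_k)\le0\}.$$

If $g_k=0$, cut with any hyperplane through $x_k$ instead. Since $x_k$ is interior to $S_k$, each $S_{k+1}$ is a convex body. Return the point $\hat x$ with the least value of $\tilde f$ among the $x_k$. The numbers of evaluations are as claimed.

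Assume that (2.6) holds in all steps. If $z\in S_k\setminus S_{k+1}$, then $g_k^T(z-x_k)\ge0$, so convexity and (3.1) give

$$f(z)\ge f(x_k)+\nabla f(x_k)^T(z-x_k)\ge f(x_k)-\eta\sqrt n. \tag{3.2}$$

Half of an ellipsoid of volume $1$ lies in an ellipsoid of volume at most $e^{-1/(2n+2)}$. Hence

$$\operatorname{vol}E(S_L)<(2H)^{-n}\operatorname{vol}E(D).$$

Let $x^*$ solve $(P)$ and put $D'=x^*+\frac1{2H}(D-x^*)$. The right-hand side above equals $\operatorname{vol}E(D')$, so $D'\not\subset S_L$. Thus some $z\in D'$ is removed in some step $k$. Convexity and (1.1) give $f(z)\le f(x^*)+s$. By (3.2),

$$f(\hat x)\le f(x_k)+2s\le f(x^*)+\eta\sqrt n+3s. \qquad\square$$

The next method needs neither convexity nor minimal ellipsoids. It adds one atom at a time, as in Wynn's construction of optimal designs [18], and uses a log-determinant term like that of [20]. Its starting design is taken from [8].

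**Theorem 3.2** *Let $f$ be any polynomial of degree at most $d$, and assume (1.1). A randomized method with a number of evaluations polynomial in $n,d,H$ returns, with probability at least $2/3$, a point $\hat x\in D$ such that*

$$\nabla f(\hat x)^T(z-\hat x)\ge-6\,d^{3/2}\sqrt n\,s\quad\text{for all }z\in D. \tag{3.3}$$

*The method uses $D$ only to maximize polynomially many linear or convex quadratic functions.*

*Proof* (a) For $i=1,\dots,n$, choose a nonzero linear form $\ell_i$ vanishing on $y_1,\dots,y_{i-1}$. Let $z_i^+$ maximize and $z_i^-$ minimize it on $D$, put $y_i=z_i^+-z_i^-$, and normalize so that $\ell_i(y_i)=1$. Let $\mu_0$ give weight $1/(2n)$ to each $z_i^\pm$. Then $\Sigma_{\mu_0}\succeq\frac1{4n}\sum_iy_iy_i^T$.

In the coordinates $\ell_1,\dots,\ell_n$, the vectors $y_i$ form a triangular matrix with unit diagonal, and $D$ lies in a unit cube. In these coordinates $\det\Sigma_{\mu_0}\ge(4n)^{-n}$, while Hadamard's inequality gives $\det\Sigma_\mu\le4^{-n}$ for every design. Put

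$$\beta=\eta/\sqrt n,\qquad\Phi(\mu)=f(x_\mu)-\beta\log\det\Sigma_\mu .$$

It follows that

$$\Phi(\mu)\ge\Phi(\mu_0)-2Hs-\beta n\log n\quad\text{for every design }\mu. \tag{3.4}$$

(b) Given the current design $\mu$, with mean $x$, compute $g$ satisfying (2.6). Write

$$\gamma(z)=\nabla f(x)^T(z-x),\qquad\rho(z)=\|z-x\|_\mu,\qquad q(z)=g^T(z-x)-\tfrac\beta2\rho(z)^2 .$$

Since $\eta\rho\le\frac\beta2(\rho^2+n)$, we have

$$q(z)-\tfrac12\beta n\le\gamma(z)\le q(z)+\beta\rho(z)^2+\tfrac12\beta n. \tag{3.5}$$

Find a minimizer $z$ of the known concave quadratic function $q$ on $D$. If $q(z)\ge-\frac52\beta n$, return $x$. In this case (3.5) gives $\gamma\ge-3\beta n$ on $D$, which is (3.3).

(c) Otherwise, (3.5) gives $\gamma(z)\le\beta\rho(z)^2-2\beta n$. Markov's inequality also gives $\gamma(z)\le2d^2Hs$. With $R=2n+2d^2Hs/\beta$ and $\sigma=\min\{\rho(z)^2,R\}$, we therefore have $\gamma(z)\le\beta\sigma-2\beta n$. Replace $\mu$ by $\mu'=(1-\lambda)\mu+\lambda\delta_z$, where $\delta_z$ is the unit mass at $z$ and

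$$\Lambda=2d^4Hs+\beta n+\beta R^2,\qquad\lambda=\frac{\beta n}{2\Lambda}\le\frac12 .$$

As $\Sigma_{\mu'}=(1-\lambda)\big(\Sigma_\mu+\lambda(z-x)(z-x)^T\big)$, the log-determinant increases by

$$n\log(1-\lambda)+\log\big(1+\lambda\rho(z)^2\big)\ge-n\lambda-n\lambda^2+\lambda\sigma-\lambda^2R^2 .$$

By Markov's inequality applied twice, $f(x_{\mu'})-f(x)\le\lambda\gamma(z)+2d^4Hs\lambda^2$. Together,

$$\Phi(\mu')-\Phi(\mu)\le-\lambda\beta n+\lambda^2\Lambda=-\tfrac12\lambda\beta n .$$

In view of (3.4), the method stops within $L=1+\lceil2(2Hs+\beta n\log n)/(\lambda\beta n)\rceil$ steps. This number is polynomial in $n,d,H$, because $s/\beta\le\sqrt n$. It remains to use Corollary 2.3 with $\delta=1/(3L)$ and to stop after $L$ steps in any case. $\square$

Inequality (3.3) is an approximate form of the Kuhn-Tucker condition $0\in\nabla f(\hat x)+N(\hat x\mid D)$, where $N(\hat x\mid D)$ is the normal cone. Since Theorem 3.2 does not require convexity, it can be applied to a polynomial approximation of a convex function.

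**Corollary 3.3** *Let $B\ge1$ and $H\ge2$ be given, and let $f$ be any convex function on $D$ for which (1.1) holds. Suppose that for every integer $\ell\ge1$ there is a polynomial $P_\ell$ of degree at most $B\ell$ with $|f-P_\ell|\le Hse^{-\ell}$ on $D$. Then a randomized method with a number of evaluations polynomial in $n,B,H$ has error at most $C(B\log BH)^{3/2}\sqrt n\,s$ with probability at least $2/3$.*

*Proof* Choose $\ell=\lceil C\log BH\rceil\ge2$ so that $\sum_{i\ge\ell}4B^2(i+1)^2He^{-i}\le1$. Then $|f-P_\ell|\le s$. Apply Markov's inequality to each term of $f-P_\ell=\sum_{i\ge\ell}(P_{i+1}-P_i)$. It shows that, along every segment in $D$ parametrized by $[0,1]$, the derivatives of $f$ and $P_\ell$ differ by at most $s$.

Now regard $\tilde f$ as a perturbation of $P_\ell$ of size $2s$. By Theorem 3.2 and the convexity of $f$, we get $f(z)-f(\hat x)\ge-12(B\ell)^{3/2}\sqrt n\,s-s$ for all $z\in D$. $\square$

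## 4. Strictly convex quadratic functions

In this section we determine the attainable accuracy for the programs of [13]. Both of our lower bounds use the following standard argument (compare [14], [16]).

**Lemma 4.1** *Let $f_0\ge0$ be a function on $D$, and let $f_v$ be a continuous function on $D$ depending measurably on a random parameter $v$. Assume that $\min_Df_v\le-\Delta$ for all $v$, and that*

$$\mathbb P\big(|f_v(x)-f_0(x)|>s\big)\le\frac1{2(N+1)}\quad\text{for every }x\in D. \tag{4.1}$$

*Then for every method with $N$ evaluations there are $v$ and $p$, with $|p|\le s$, such that the method applied to $f_v+p$ has error at least $\Delta-s$ with probability at least $1/2$.*

*Proof* Put $\tilde f_v=f_0$ where $|f_v-f_0|\le s$, and $\tilde f_v=f_v$ elsewhere. Fix the random choices of the method and run it on $f_0$. Its evaluation points and its output are at most $N+1$ points, which do not depend on $v$.

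By (4.1), with probability at least $1/2$ we have $|f_v-f_0|\le s$ at all these points. The run on $\tilde f_v$ is then the same, and $f_v(\hat x)\ge-s$. Averaging over the random choices of the method yields the required $v$. $\square$

The feasible set in the next theorem is built from the nearly orthogonal vectors of DeVore [5].

**Theorem 4.2** *Let $N\ge n\ge25$. There are a convex body $D\subset\mathbb R^n$ and a number $\lambda>0$ with the following property. For every method with $N$ evaluations there are $f(x)=\lambda\|x\|^2+b^Tx$ and $p$, satisfying (1.1) with $H=\sqrt n$, such that*

$$f(\hat x)-f(x^*)=\lambda\|\hat x-x^*\|^2\ge\Big(\frac{\sqrt n\,\log n}{40\log N}-1\Big)s \tag{4.2}$$

*with probability at least $1/2$.*

*Proof* Choose a prime $q\in[\sqrt n/2,\sqrt n]$ and put

$$k=\Big\lceil\frac{\log(2N+2)}{\log q}\Big\rceil+1,\qquad\lambda=\frac{sq}{2k}.$$

As $q\ge n^{1/4}$, we have $2\le k\le10\log N/\log n$. Thus $\lambda-s$ is at least the right-hand side of (4.2). If $k>q$, this side is negative, and we may take the unit ball and $b=0$. So let $k\le q$.

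For each of the $q^k$ polynomials $v$ of degree less than $k$ over the field $\mathbb F_q$, let $z_v\in\mathbb R^{q^2}\subset\mathbb R^n$ be $q^{-1/2}$ times the indicator vector of its graph. Then $\|z_v\|=1$, and $0\le z_u^Tz_v\le(k-1)/q$ for $u\ne v$. Let $D$ be the convex hull of these vectors and of the ball of radius $1/q$ about the origin. Put

$$f_0(x)=\lambda\|x\|^2,\qquad f_v(x)=\lambda\|x\|^2-2\lambda z_v^Tx .$$

Then $f_v$ has the minimizer $z_v$, its minimum is $-\lambda$, and $|f_v|\le3\lambda\le s\sqrt n$ on $D$.

Write a given $x\in D$ as a convex combination, with weights $w_v$ on the $z_v$ and the remaining weight on a point of the ball. Then $|z_v^Tx|\le w_v+(k-1)/q$. Hence $|f_v(x)-f_0(x)|>s$ forces $w_v>1/q$, which holds for fewer than $q$ indices. For uniformly distributed $v$, this event has probability at most $q^{1-k}\le1/(2N+2)$. Lemma 4.1 applies with $\Delta=\lambda$. $\square$

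**Corollary 4.3** *Let $f(x)=x^TAx+b^Tx$ with $A$ symmetric positive definite, and assume (1.1). A deterministic method with $O(n^6\log2H)$ evaluations, which knows neither $A$ nor $b$, returns $\hat x\in D$ with*

$$f(\hat x)-f(x^*)\le(4\sqrt n+3)s,\qquad\|\hat x-x^*\|\le2n^{1/4}\sqrt{2s/\lambda_{\min}} .$$

*For every fixed $r$, neither order of growth can be improved for all $D$ by a randomized method with $n^r$ evaluations, even if $H=\sqrt n$ and $A$ is a known multiple of the identity.*

*Proof* For $d=2$, identity (2.1) also holds with the nodes $j_1=2$, $j_2=1$ and the weights $2,-1$. Since $2\sqrt2+1<4$, formula (2.4) then gives (2.6) with $4s$ in place of $\eta$. It uses only the atoms of $\mu$ and their midpoints, which are $O(n^4)$ points for the designs (3.1).

The proof of Theorem 3.1 now gives the first estimate. The second follows from $f(\hat x)-f(x^*)\ge\lambda_{\min}\|\hat x-x^*\|^2$. The last assertion is a consequence of Theorem 4.2. $\square$

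## 5. Optimality of the exponent 3/2

The functions of Section 4 hide a linear term. To hide a larger one, we multiply it by a cutoff function which decays at distance $1/K$ from the direction of descent. We need a convex body on which such a cutoff is close to a polynomial of degree about $K^{2/3}$. We take

$$D_m:=\{X\in\mathbb R^{m\times m}\mid X=X^T,\ X\succeq0,\ \operatorname{tr}X\le1\}$$

in the space of symmetric matrices, and put

$$\chi(X):=\det(I+KX)\,e^{-K\operatorname{tr}X},\qquad K\ge2 .$$

Ambainis [2] gave a quantum algorithm which decides with $O(k^{2/3})$ queries and bounded error whether $k$ symbols are distinct. We repeat it $O(\ell)$ times, take the majority, and write the acceptance probability as a polynomial as in Beals et al. [3]. This gives the following statement, which is all we use from quantum computation.

**(ED)** *For all $k,\ell\ge1$ and every finite set $\mathcal A$ there is a function $h:\mathcal A^k\to\mathbb R$ with two properties. It is a sum of functions each depending on at most $Ck^{2/3}\ell$ coordinates. It differs by at most $e^{-\ell}$ from the indicator of the event that all coordinates are distinct.*

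Below, primes denote derivatives at $X$ in a symmetric direction $Y$.

**Lemma 5.1** *The function $\chi$ has the following properties on $D_m$.*

(a) $0<\chi\le1$ *and* $\|X\|\,\chi(X)\le1/K$.

(b) $|\chi'|\le K\|Y\|$ *and* $|\chi''|\le K^2\|Y\|^2$.

(c) *For every integer $\ell\ge1$, $\chi$ is within $2e^{-\ell}$ of a polynomial of degree at most $CK^{2/3}\ell$.*

*Proof* Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $X$. Then $\chi=e^{-\psi}$ with $\psi=\sum_a\phi(K\lambda_a)$, where

$$\phi(y)=y-\log(1+y)=y^2\int_0^1\frac{u\,du}{1+uy}.$$

(a) Since $\phi(y)/y^2$ is positive and decreasing, $\psi\ge\phi(K\|X\|)\ge0$. The claim follows from $y(1+y)e^{-y}\le1$ for $y\ge0$.

(b) Put $J=(I+KX)^{-1}$. Then $\psi'=K\operatorname{tr}((I-J)Y)$ and $\psi''=K^2\operatorname{tr}(JYJY)$. As $2\phi(y)\ge y^2/(1+y)^2$, we obtain

$$(\psi')^2\le2\psi K^2\|Y\|^2,\qquad0\le\psi''\le K^2\|Y\|^2 .$$

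Now use $\chi'=-\psi'e^{-\psi}$, $\chi''=((\psi')^2-\psi'')e^{-\psi}$ and $2\psi e^{-\psi}\le1$.

(c) Let $\omega_1,\omega_2,\dots$ be independent symbols. The symbol $\omega_i$ equals $a\in\{1,\dots,m\}$ with probability $\lambda_a$, and equals $m+i$ with the remaining probability. Let $\pi_k(\lambda)$ be the probability that $\omega_1,\dots,\omega_k$ are distinct, with $\pi_0=1$.

If $k$ is Poisson distributed with mean $K$, the numbers of occurrences of $1,\dots,m$ are independent Poisson variables with means $K\lambda_a$. Therefore

$$\sum_{k\ge0}e^{-K}\frac{K^k}{k!}\,\pi_k(\lambda)=\prod_a(1+K\lambda_a)e^{-K\lambda_a}=\chi(X).$$

The terms with $k>2K+\ell$ have total weight at most $e^{(e-1)K-2K-\ell}\le e^{-\ell}$, and we omit them. In the other terms with $k\ge1$ we replace $\pi_k(\lambda)$ by $\mathbb E\,h(\omega_1,\dots,\omega_k)$, with $h$ from (ED). The total error is at most $2e^{-\ell}$.

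Each new term is a polynomial in $\lambda$ of degree at most $\min\{k,Ck^{2/3}\ell\}$. If $\ell\le K$ then $k\le3K$, and otherwise $k\le3\ell$. In both cases the degree is $O(K^{2/3}\ell)$.

Finally, average over the permutations of $\lambda_1,\dots,\lambda_m$, which does not increase the error. A symmetric polynomial in the eigenvalues is a polynomial of no larger degree in the entries of $X$. $\square$

We now define the functions to be hidden. Let $N\ge25$ and assume that

$$\tau:=\frac{18\log N}{m}\le\frac1{K^2}. \tag{5.1}$$

In particular, $\tau\le1/4$ and $m\ge18K^2$. For a unit vector $v\in\mathbb R^m$, put

$$Q=I-vv^T,\qquad U=\frac{vv^T-I/m}{\sqrt{1-1/m}},\qquad t=\operatorname{tr}(UX),\qquad r=\|X-tU\| .$$

Then $\|U\|=1$ and $\|QUQ\|=m^{-1/2}\le1/K$. On $D_m$ we have $t^2+r^2=\|X\|^2\le1$ and $t\ge-2/m\ge-1/(2K)$. Put further

$$\theta=\frac{r^2}{100},\qquad w=\theta+t+\frac1K,\qquad V=\frac{\theta t^2}{w},\qquad R=r^2+\frac{r^4+2r^2t^2}{100}+V .$$

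On $D_m$ there hold

$$|t|\le t+\tfrac1K\le w,\qquad\tfrac1{2K}\le w\le2,\qquad0\le R\le2r^2. \tag{5.2}$$

Finally, define

$$F_v(X)=K^2R+t^2-\tfrac1{12}\,t\,\chi(QXQ),\qquad F_0(X)=K^2\big(\|X\|^2+\tfrac1{100}\|X\|^4\big).$$

Note that $QXQ\in D_m$. The last term of $F_v$ creates a descent in the direction $vv^T$. The term $K^2R$ keeps $F_v$ convex, and its part $V$ makes $F_v$ nearly independent of $v$ at typical points.

**Lemma 5.2** *Assume (5.1).*

(a) $F_v''\ge\frac12\|Y\|^2$ *on* $D_m$.

(b) $\min_{D_m}F_v\le-1/6912$ *and* $\max_{D_m}|F_v|\le3K^2$.

(c) *If $X\in D_m$ is fixed and $v$ is uniformly distributed on the unit sphere, then $|F_v(X)-F_0(X)|\le403\,\tau/K$ with probability at least $1-\frac1{2(N+1)}$.*

*Proof* (a) Put $a=\operatorname{tr}(UY)$ and $b=\|Y-aU\|$. Then $t'=a$, $|(r^2)'|\le2rb$ and $(r^2)''=2b^2$. Regard $V$ as a function of $t$ and $\theta$. Its partial derivatives satisfy

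$$V_{tt}=\frac{2\theta}w\Big(1-\frac tw\Big)^2\ge0,\qquad V_\theta=\frac{t^2(t+1/K)}{w^2}\ge0 .$$

Differentiating $V_\theta$ and using (5.2), we get $|V_{\theta\theta}|\le2$ and $|V_{t\theta}|\le5$. Hence

$$V''\ge-\tfrac{20}{100}\,r|a|b-\tfrac8{10^4}\,b^2 .$$

Moreover, $(r^4)''\ge0$ and $(2r^2t^2)''\ge4r^2a^2-16r|a|b$. Since $4y^2-36yb\ge-81b^2$ for all real $y$, it follows that

$$R''\ge\big(2-\tfrac8{10^4}\big)b^2+\tfrac1{100}\big(4r^2a^2-36r|a|b\big)\ge b^2 .$$

Next, $K\|QYQ\|\le Kb+|a|$. Lemma 5.1(b) therefore gives

$$\big|(t\,\chi(QXQ))''\big|\le2|a|(Kb+|a|)+(Kb+|a|)^2\le6(K^2b^2+a^2).$$

Altogether, $F_v''\ge K^2b^2+2a^2-\frac12(K^2b^2+a^2)\ge\frac12\|Y\|^2$.

(b) At $X=\lambda vv^T$ with $0\le\lambda\le1$, we have $QXQ=0$, $r^2=\lambda^2/m$ and $\lambda/2\le t\le\lambda$. By (5.2), $F_v(X)\le3\lambda^2-\lambda/24$. Take $\lambda=1/144$. The bound on $|F_v|$ follows from (5.2) and $K\ge2$.

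(c) Write $v=\xi/\|\xi\|$ with a standard Gaussian vector $\xi$, and put $L=2\log N$, so that $\tau=9L/m$. Let $G$ be a symmetric matrix with trace $0$, norm $1$ and eigenvalues $\gamma_i$. Using $-\log(1-y)\le y+y^2$ for $|y|\le1/2$, we get

$$\mathbb E\,e^{\pm\xi^TG\xi/4}=\prod_i(1\mp\gamma_i/2)^{-1/2}\le e^{1/8}.$$

Thus $\mathbb P(|\xi^TG\xi|>4L)\le3e^{-L}$. Chernoff's bound also gives $\mathbb P(\|\xi\|^2<m/2)\le e^{-m/16}\le e^{-L}$. Passing to the traceless part, we conclude that every symmetric $G$ satisfies

$$\big|v^TGv-\operatorname{tr}G/m\big|\le8L\|G\|/m$$

with probability at least $1-4e^{-L}$. Apply this to $G=X$ and $G=X^2$. Outside an event of probability $8N^{-2}\le\frac1{2(N+1)}$, we obtain

$$|t|\le\tau\|X\|,\qquad\|Xv\|^2\le\tau\|X\|^2. \tag{5.3}$$

Assume (5.3) and $X\ne0$, the case $X=0$ being trivial. Since $\tau\le1/4$,

$$r^2\ge\tfrac12\|X\|^2,\qquad\|QXQ\|^2\ge\|X\|^2-2\|Xv\|^2\ge\tfrac12\|X\|^2 .$$

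Hence $t^2/w\le t^2/\theta\le200\tau^2$, and Lemma 5.1(a) gives $|t|\,\chi(QXQ)\le\sqrt2\,\tau/K$. Substituting $\|X\|^2=r^2+t^2$ and using $t+1/K\le2/K$ and (5.1), we find

$$0\le F_0-K^2R=K^2\Big(\frac{t^2(t+1/K)}{w}+\frac{t^4}{100}\Big)\le401K\tau^2\le\frac{401\,\tau}K .$$

Finally, $t^2\le\tau^2\le\tau/K$. Adding the three contributions proves (c). $\square$

It remains to replace $F_v$ by a polynomial without losing convexity. We use the inequality of Wilhelmsen [17]: on a convex body of minimal width $\omega$, a polynomial $P$ of degree $k$ satisfies $\max\|\nabla P\|\le4k^2\omega^{-1}\max|P|$. The set $D_m$ contains the ball of radius $1/(2m)$ about $I/(2m)$. Applying the inequality twice, we get

$$|P''|\le16\,k^4m^2\,\|Y\|^2\max_{D_m}|P|\quad\text{on }D_m. \tag{5.4}$$

**Theorem 5.3** *There is an absolute constant $c>0$ with the following property. Let $2\le d\le n^{1/6}$ and $N\ge n$. Then there is a convex body $D\subset\mathbb R^n$ such that every method with $N$ evaluations has, on some instance, error at least (1.3) with probability at least $1/2$. In this instance $f$ is a polynomial of degree at most $d$ which is convex on $D$, and (1.1) holds with $H=n^2$.*

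*Proof* Note that $n\ge64$. Let $m$ be the largest integer with $m(m+1)/2\le n$, so that $\sqrt n\le m\le\sqrt{2n}$. Put

$$K=\Big(\frac{d}{C_1\log N}\Big)^{3/2},$$

where $C_1\ge3$ is fixed below. If $K<2$, the assertion follows from Theorem 4.2, provided $c$ is small enough. So let $K\ge2$. Since $d^3\le\sqrt n\le m$, condition (5.1) holds.

(a) On an interval $[a,b]\subset(0,\infty)$, the $k$-th Chebyshev coefficient of $1/w$ is at most

$$\frac2{\sqrt{ab}}\Big(\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}\Big)^k$$

in absolute value. For $[a,b]=[\frac1{2K},2]$, this is at most $2\sqrt K\,e^{-k/\sqrt K}$. Hence, on this interval, $1/w$ is within $4Ke^{-\ell}$ of a polynomial in $w$ of degree at most $\ell\sqrt K$.

The quantities $t,r^2,\theta,w$ are polynomials in $X$ of degree at most $2$. Together with Lemma 5.1(c), this gives for every $\ell\ge1$ a polynomial $P_{v,\ell}$, depending continuously on $v$, such that

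$$\deg P_{v,\ell}\le CK^{2/3}\ell,\qquad\max_{D_m}|F_v-P_{v,\ell}|\le CK^3e^{-\ell}.$$

(b) Apply Wilhelmsen's inequality and (5.4) to the terms of

$$F_v-P_{v,\ell}=\sum_{i\ge\ell}(P_{v,i+1}-P_{v,i}).$$

The series may thus be differentiated twice. Since $K\le\sqrt m$, we obtain

$$|F_v''-P_{v,\ell}''|\le C\,m^5\,\|Y\|^2\sum_{i\ge\ell}(i+1)^4e^{-i}.$$

For a suitable $\ell=O(\log m)$, the polynomial $P_v=P_{v,\ell}$ therefore satisfies

$$\deg P_v\le C_0K^{2/3}\log m,\qquad|F_v-P_v|\le10^{-5}m^{-2},\qquad|F_v''-P_v''|\le\tfrac14\|Y\|^2$$

on $D_m$. The constant $C_0$ does not depend on $C_1$, so we may fix $C_1=\max\{3,C_0\}$. Then $\deg P_v\le d$.

By Lemma 5.2, $P_v$ is convex on $D_m$, its minimum is at most $-10^{-4}$, and $|P_v|\le4K^2$. Moreover, for each $X\in D_m$ we have $|P_v(X)-F_0(X)|\le404\,\tau/K$ with probability at least $1-\frac1{2(N+1)}$.

(c) Put

$$f_v=\frac{sK}{404\,\tau}\,P_v,\qquad f_0=\frac{sK}{404\,\tau}\,F_0 .$$

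Regard these as functions on $D=D_m\times[0,1]^{n-m(m+1)/2}$ which do not depend on the last coordinates. Then $|f_v|\le sK^3/\tau\le s\,m^{5/2}\le sn^2$, and (4.1) holds. Lemma 4.1 applies with

$$\Delta=10^{-4}\,\frac{sK}{404\,\tau}\ge c\,\frac{d^{3/2}\sqrt n}{(\log N)^{5/2}}\,s. \qquad\square$$

For $H=n^2$ and $d\le n^{1/6}$, the method of Theorem 3.1(a) uses at most $n^{10}$ evaluations when $n$ is large. Thus, for every polynomial budget $N\ge n^{10}$, Theorems 3.1 and 5.3 determine the worst-case error in this range of degrees up to a factor $O((\log n)^{5/2})$. Some restriction on $d$ is necessary in Theorem 5.3, because the bound $O(ns)$ of [4] is smaller than $d^{3/2}\sqrt n\,s$ once $d$ is much larger than $n^{1/3}$. The transition between the two regimes remains open.
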